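\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\real}{\mathbb R}
\newcommand{\integ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sG}{\mathcal G}
\newcommand{\sJ}{\mathcal J}
\newcommand{\sN}{\mathcal N}
\newcommand{\sS}{\mathcal S}
\newcommand{\lat}{\mathbb L}
\newcommand{\oG}{\mathsf G}
\newcommand{\oK}{\mathsf K}
\newcommand{\oQ}{\mathsf Q}
\newcommand{\oS}{\mathsf S}
\newcommand{\ii}{\mathrm i}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Asymptotically Exact Kalman Filter for Classically Scaled Reaction Networks Observed in Snapshots at Any Frequency}
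\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic reaction network in which some species are counted exactly at snapshot times. The network is classically scaled with system size $N$, its rates are positive along the deterministic trajectory, and its initial fluctuations are asymptotically Gaussian. We construct a Kalman filter driven by the conditional means of Poisson reaction counts given the observed increments. On a bounded time interval, its expected distance from the true conditional law of the fluctuations tends to zero as $N\to\infty$, \emph{uniformly over all deterministic snapshot schedules}. The usual linear noise filter lacks this property. Under a moment bound, the result gives the expected conditional variance before any data are taken. For a known initial state we prove convergence in total variation when there are $O(N)$ snapshots, and we find the sharp sampling frequencies at which hidden counts become exactly recoverable. At a linearly stable equilibrium, with bounded moments and bounded gaps between snapshots, a finite memory version of the filter is accurate uniformly in time.
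\end{abstract}

\section{Introduction}\label{sec-intro}

Chemical kinetics, gene expression and epidemics are often modeled by a continuous time Markov chain $Z=(X,Y)$ of species counts. Suppose that $Y$ is recorded without error at times $t_1<t_2<\dots$ and that $X$ is hidden. The filtering problem asks for the conditional law of $Z(t)$ given these snapshots.

Rathinam and Yu \cite{RY23} compute this law by a Monte Carlo scheme, the targeting method. They propose Poisson reaction counts, impose the linear constraints that the snapshots place on those counts, and correct with a Girsanov weight. They also raise questions about the law itself. Can the expected conditional variance, and hence the value of an experiment, be quantified in advance? On what time scale do observations inform the state? What happens as the snapshots become more frequent \cite{RY21}? We answer these questions for networks with large copy numbers.

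Other Monte Carlo methods for conditioned networks are given in \cite{GS19,CM23}. Convergence of filters in the large volume limit is proved in \cite{FGK22} for observations with additive Gaussian noise. The standard closed form method \cite{FGS14} applies a Kalman filter to the linear noise approximation (LNA) \cite{Kurtz71}. For continuous observation, however, the LNA discards information even at large copy numbers \cite{HS16,MZ23}. The closest work to ours is that of Moor et al.\ \cite{Moor25}, who trace the loss to the merging of reaction channels and propose a Gaussian model in which the channels are observed separately. Thus there are two different Gaussian candidates for the limiting filter. We know of no theorem that identifies the limit for a general schedule, and it turns out that in general neither candidate is correct.

We introduce the \emph{endpoint Kalman filter}, which uses the conditional mean of the constrained Poisson counts of \cite{RY23} as its observation. Throughout, the network is classically scaled with system size $N$ and has positive rates along its deterministic trajectory. Errors are averaged over observations generated by the model. We prove the following.
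\begin{enumerate}
\item For asymptotically Gaussian initial fluctuations and a bounded horizon, the filter is asymptotically exact, uniformly over all deterministic schedules. Under a fourth moment bound it gives the limiting conditional covariance (Theorem \ref{thm-main}). For spacing $\Delta\to0$ this covariance solves a Riccati equation that depends on $\kappa=\lim N\Delta$. The two known Gaussian models correspond to $\kappa=\infty$ and $\kappa=0$ (Corollary \ref{cor-riccati}).
\item For a known initial state and $O(N)$ snapshots, the convergence at the last snapshot holds in total variation. With the moment bound and a rank condition, we obtain the mutual information, which contains an arithmetic term (Theorem \ref{thm-tv}).
\item For a known initial state, we characterize the schedules that determine a hidden count exactly with probability tending to one. The thresholds are $\Delta=o(N^{-r/(r-1)})$, where the integer $r$ is read from the stoichiometry (Theorem \ref{thm-exact}).
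\item At a linearly stable equilibrium, with bounded moments and gaps, a filter with memory $s$ has limiting error $O(s^{-\gamma})$ for some $\gamma>0$, uniformly in time (Theorem \ref{thm-long}). No observability condition is needed. The polynomial rate cannot be replaced by an exponential one.
\end{enumerate}

Several ideas used here have earlier sources. Feeding a Kalman filter with a nonlinear score goes back to Masreliez \cite{Mas75}, and Goggin \cite{Gog92} obtained such filters as limits for additive non-Gaussian noise. Passing conditional expectations to the limit through a reference measure is the method of \cite{Gog94}. In our problem there is no observation noise, and the signal and the data remain dependent under the reference measure. Duval and Hoffmann \cite{DH11} computed how the Fisher information for the rate of a symmetric random walk varies with the sampling interval, and their function reappears in our examples.

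Section \ref{sec-RN} states the model and the assumptions. Section \ref{sec-filter} presents the filter and the theorems, Section \ref{sec-examples} works out examples, and Section \ref{sec-conclusion} concludes. The proofs are in two appendices.

\section{Reaction Networks and the Filtering Problem in a Large Volume}\label{sec-RN}

We follow the notation of \cite{RY23}. There are $n=n_1+n_2$ species and $m$ reactions. The count $R_j$ of reaction $j$ has intensity $a_j(Z(t-))$, and
\[
Z(t)=Z_0+\nu R(t),\qquad X(t)=X_0+\nu'R(t),\qquad Y(t)=Y_0+\nu''R(t).
\]
The integer matrix $\nu$ is fixed. The propensities and the initial state depend on $N$, which we suppress. For a curve $\bar z=(\bar x,\bar y)$ as below, the fluctuation process is
\[
\xi(t)=N^{-1/2}\bigl(Z(t)-N\bar z(t)\bigr).
\]

\begin{assumption}\label{ass-scale}
(i) The chain does not explode. There are an open set $\mathcal O\subset(0,\infty)^n$ and a $C^2$ map $\alpha:\mathcal O\to(0,\infty)^m$ such that $a(z)=N\alpha(z/N)+O(1)$, uniformly for $z/N$ in compact subsets of $\mathcal O$.

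(ii) The curve $\bar z:[0,T]\to\mathcal O$ solves $\dot{\bar z}=\nu\alpha(\bar z)$.

(iii) $Y_0$ is not random, and $\xi(0)$ converges in law to a possibly degenerate Gaussian $\sN(\bar\xi_0,\Sigma_0)$.
\end{assumption}

Statements about variances and entropies also need a moment bound.

\begin{assumption}\label{ass-mom}
$\sup_N\sup_{t\le T}\E|\xi(t)|^4<\infty$.
\end{assumption}

\begin{remark}
Given Assumption \ref{ass-scale}, this bound holds for mass action kinetics if $\xi(0)$ is bounded in every $L^p$ and no reaction of order two or more increases the number of molecules. Indeed, $Z/N$ is then bounded in every $L^p$, by comparison with a linear birth process. So is $\xi$, stopped when $Z/N$ leaves a tube around $\bar z$, by the Burkholder and Gronwall inequalities. The exit probability is therefore $O(N^{-p})$ for every $p$, and the Cauchy--Schwarz inequality handles the exit event.
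\end{remark}

A \emph{schedule} is a deterministic sequence $0=t_0<t_1<\dots<t_{T_s}\le T$, which may depend on $N$ in any way. We call $(t_{l-1},t_l]$ the $l$th \emph{gap} and write
\[
\Delta_l=t_l-t_{l-1},\qquad K_l=R(t_l)-R(t_{l-1}),\qquad S_l=Y(t_l)-Y(t_{l-1})=\nu''K_l .
\]
The snapshots generate the $\sigma$-algebra $\sY=\sigma(S_1,\dots,S_{T_s})$. Our goal is to approximate $\Law(\xi(t)\mid\sY)$. We use the bounded Lipschitz distance $\dbl(\mu,\mu')$, which is the supremum of $|\int\psi\,d\mu-\int\psi\,d\mu'|$ over $1$-Lipschitz functions with $|\psi|\le1$.

\section{The Filtering Algorithm}\label{sec-filter}

We first describe the Gaussian limit and the usual filter, and then the new filter. Sections \ref{sec-acc}--\ref{sec-long} state what it achieves.

\subsection{Mathematical Setup}

Let $\lambda(t)=\alpha(\bar z(t))$ and $\Lambda=\diag\lambda$, and let $A(t)\in\real^{m\times n}$ be the Jacobian of $\alpha$ at $\bar z(t)$. Define
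\[
M(t)=N^{-1/2}\Bigl(R(t)-N\int_0^t\lambda\,ds\Bigr),\qquad\text{so that}\qquad\xi=\xi(0)+\nu M .
\]
The Gaussian counterparts of these processes carry a tilde. They solve
\begin{equation}\label{eq-lna}
d\tilde M=A\tilde\xi\,dt+\Lambda^{1/2}dW,\qquad\tilde\xi=\tilde\xi(0)+\nu\tilde M,\qquad\tilde\xi(0)\sim\sN(\bar\xi_0,\Sigma_0),
\end{equation}
where $\tilde M(0)=0$ and $W$ is a standard Brownian motion independent of $\tilde\xi(0)$.

We write $P$ for the law of the network. Under the reference measure $P_0$, the state $Z_0$ has the same law, and the $R_j$ are Poisson processes with intensities $N\lambda_j(t)$, independent of each other and of $Z_0$. This is one of the proposals used in \cite{RY23}.

\subsection{The Linear Noise Filter}

The LNA filter treats the centered and scaled $S_l$ as an observation of $\nu''(\tilde M(t_l)-\tilde M(t_{l-1}))$, so it is linear in the data. To see what this loses, suppose that $S_l$ is a number of births minus a number of deaths. A large value of $|S_l|$, of either sign, suggests that many reactions occurred. When a gap contains $O(1)$ reactions this evidence is comparable to the evidence in the sign of $S_l$, and no linear function of $S_l$ captures it.

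\subsection{The Endpoint Kalman Filter}

Let $D_l=\int_{t_{l-1}}^{t_l}\Lambda\,dt$. Under $P_0$ the vector $K_l$ has independent Poisson components with means $\mu_{lj}=N(D_l)_{jj}$. Define the \emph{score} $\eta_l$ and two deterministic matrices by
\begin{equation}\label{eq-score}
\eta_l=N^{-1/2}\bigl(\E_0[K_l\mid S_l]-\mu_l\bigr),\qquad J_l=\Cov_0(\eta_l),\qquad G_l=J_lD_l^{-1}.
\end{equation}
If $p_l$ is the probability mass function of $S_l$ under $P_0$, then
\[
\E_0[K_{lj}\mid S_l=s]=\mu_{lj}\,p_l(s-\nu_j'')/p_l(s).
\]
So these quantities involve only an explicit compound Poisson law. Since $0\le J_l\le D_l$ as quadratic forms, $J_l-G_lJ_l$ is a covariance matrix.

The \emph{Gaussian model} consists of \eqref{eq-lna} and the observations
\begin{equation}\label{eq-obs}
\tilde\eta_l=G_l\bigl(\tilde M(t_l)-\tilde M(t_{l-1})\bigr)+\epsilon_l,\qquad\epsilon_l\sim\sN(0,J_l-G_lJ_l),
\end{equation}
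where the $\epsilon_l$ are independent of each other and of \eqref{eq-lna}. Let $\tilde\sY$ be the $\sigma$-algebra generated by the $\tilde\eta_l$. Given $\tilde\sY$, the vector $\tilde\xi(t)$ is Gaussian with a deterministic covariance $\Sigma(t)$. Its mean is an affine function of the $\tilde\eta_l$, uniquely defined on the product of the ranges of the $J_l$. The true scores lie in this product, and we let $\hat\xi(t)$ be the value of that affine function \emph{at the true scores}. Algorithm \ref{alg} computes $\hat\xi$ and $\Sigma$ at the last snapshot. Kalman smoothing or prediction gives the other times.

\begin{algorithm}[ht]
\caption{Endpoint Kalman Filter}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $N$, $\bar z$, the schedule and the increments $S_l$.
\State $\hat\xi\leftarrow\bar\xi_0$, \ $\Sigma\leftarrow\Sigma_0$.
\For{$l=1$ to $T_s$}
\State Compute $D_l$, $\eta_l$ and $G_l$ from \eqref{eq-score}.
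\State Start the pair $(\tilde\xi(t),\tilde M(t)-\tilde M(t_{l-1}))$ at $t_{l-1}$ with mean $(\hat\xi,0)$ and covariance $\diag(\Sigma,0)$. From \eqref{eq-lna}, find its mean $(m_1,m_2)$ and covariance blocks $C_{11},C_{12},C_{22}$ at $t_l$.
\State $\Gamma\leftarrow C_{12}\bigl(D_l+G_l(C_{22}-D_l)\bigr)^{-1}$.
\State $\hat\xi\leftarrow m_1+\Gamma(\eta_l-G_lm_2)$, \ $\Sigma\leftarrow C_{11}-\Gamma G_lC_{12}^\top$.
\EndFor
\State \textbf{Output:} $\hat\xi(t_{T_s})=\hat\xi$ and $\Sigma(t_{T_s})=\Sigma$.
\end{algorithmic}
\end{algorithm}

To check the gain, drop the index $l$. The predicted covariance of $\tilde\eta$ is $(D+G(C_{22}-D))G^\top$, and the predicted covariance of $\tilde\xi$ with $\tilde\eta$ is $C_{12}G^\top$. The inverted matrix has determinant
\[
\det D\cdot\det\bigl(I-J^{1/2}D^{-1}J^{1/2}+J^{1/2}D^{-1}C_{22}D^{-1}J^{1/2}\bigr),
\]
which is positive because $J\le D$ and $C_{22}>0$.

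\subsection{Accuracy for Every Schedule}\label{sec-acc}

\begin{theorem}\label{thm-main}
Under Assumption \ref{ass-scale},
\[
\lim_{N\to\infty}\ \sup\ \E\,\dbl\bigl(\Law(\xi(t)\mid\sY),\ \sN(\hat\xi(t),\Sigma(t))\bigr)=0,
\]
where the supremum is over all schedules and all $t\in[0,T]$. If Assumption \ref{ass-mom} also holds, then with the same supremum
\[
\lim_{N\to\infty}\ \sup\ \E\bigl|N^{-1}\Cov(Z(t)\mid\sY)-\Sigma(t)\bigr|=0 .
\]
\end{theorem}

The matrix $\Sigma(t)$ does not depend on the data. It is therefore the a priori quantification asked for in \cite{RY23}, and it can be used to compare any two schedules or any two sets of observed species.

\subsection{Equally Spaced Snapshots}

Let $K$ have independent Poisson components with mean vector $\kappa\lambda$, and set
\[
\sJ(\kappa,\lambda)=\kappa^{-1}\Cov\bigl(\E[K\mid\nu''K]\bigr),\qquad0<\kappa<\infty .
\]
At the two ends we define, with $^+$ denoting the pseudoinverse,
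\[
\sJ(0,\lambda)_{ij}=\frac{\lambda_i\lambda_j\,1\{\nu_i''=\nu_j''\ne0\}}{\sum_{k:\,\nu_k''=\nu_i''}\lambda_k},\qquad
\sJ(\infty,\lambda)=\Lambda\nu''^\top(\nu''\Lambda\nu''^\top)^+\nu''\Lambda .
\]

\begin{corollary}\label{cor-riccati}
Let Assumptions \ref{ass-scale} and \ref{ass-mom} hold. Let $t_l=l\Delta$, where $\Delta=T/T_s\to0$ and $N\Delta\to\kappa\in[0,\infty]$. Then $N^{-1}\Cov(Z(T)\mid\sY)\to\Sigma_\kappa(T)$ in $L^1$, where $\Sigma_\kappa$ starts at the initial covariance and solves
\begin{equation}\label{eq-riccati}
\dot\Sigma=\nu A\Sigma+\Sigma A^\top\nu^\top+\nu\Lambda\nu^\top-(\nu+\Sigma A^\top\Lambda^{-1})\,\sJ(\kappa,\lambda)\,(\nu+\Sigma A^\top\Lambda^{-1})^\top .
\end{equation}
The matrix $\Sigma_\kappa(T)$ is nondecreasing in $\kappa$.
\end{corollary}

At $\kappa=\infty$ this is the Riccati equation of the LNA. At $\kappa=0$ it describes separate observation of each visible type of jump, as in \cite{Moor25}. Appendix A shows that for finite $\kappa$ we have $\sJ(\kappa,\lambda)\ne\sJ(\infty,\lambda)$ exactly when the distinct nonzero columns of $\nu''$ are linearly dependent. This already happens for a single observed species that is both produced and consumed.

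\subsection{Individual Probabilities and Exact Recovery}\label{sec-lattice}

In this subsection $Z_0$ is not random and $t_{T_s}=T$. Given the data, $X(T)$ lies in a known coset $\mathcal X$ of the lattice
\[
\lat=\{\nu'k:\ k\in\integ^m,\ \nu''k=0\}.
\]
An \emph{ambiguity of order $r\ge1$} is a pair $k\ne k'$ in $\integ_+^m$ with $\nu''k=\nu''k'$ and $|k|_1,|k'|_1\le r$. Let $\lat_r$ be generated by the vectors $\nu'(k-k')$ from such pairs, and put $\lat_0=\{0\}$. Then $\lat_r=\lat$ for all large $r$. Define
\[
\Theta_r=\sum_lN\Delta_l\min(1,N\Delta_l)^{r-1},
\]
which measures how many ambiguities of order $r$ the schedule leaves unresolved. Let $\hat\xi_X$ and $\Sigma_X$ be the $X$-blocks of $\hat\xi(T)$ and $\Sigma(T)$. Put $\hat x=N\bar x(T)+\sqrt N\hat\xi_X$. On $\mathcal X$, define the probability mass functions
\[
\pi(x)=P\{X(T)=x\mid\sY\},\qquad\hat\pi(x)\propto\exp\Bigl(-\tfrac1{2N}(x-\hat x)^\top\Sigma_X^+(x-\hat x)\Bigr).
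\]

\begin{theorem}\label{thm-tv}
Let Assumption \ref{ass-scale} hold with $Z_0$ not random. Fix $c_0>0$ and $r\ge1$ with $\lat_r=\lat$. Uniformly over schedules with $t_{T_s}=T$ and $\Theta_r\ge c_0N$,
\[
\E\sum_x|\pi(x)-\hat\pi(x)|\to0 .
\]
If in addition Assumption \ref{ass-mom} holds and $\lat$ has rank $n_1$, then with the same uniformity the mutual information is
\[
I(X(T);\sY)=\frac12\log\frac{\det\Sigma_X^{\rm prior}}{\det\Sigma_X}+\log\,[\nu'\integ^m:\lat]+o(1).
\]
Here $\Sigma_X^{\rm prior}$ is the $X$-block of $\Cov\tilde\xi(T)$, and the bracket is the index of the sublattice.
\end{theorem}

Since $\Theta_1=NT$, every schedule ending at $T$ is covered when $\lat_1=\lat$. This holds, for instance, if each hidden species has a reaction $X_i\to\varnothing$. For any network, the theorem covers $T_s\le CN$ snapshots, because gaps shorter than $T/(2CN)$ then fill at most half of $[0,T]$. Much denser schedules can remove the uncertainty altogether.

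\begin{theorem}\label{thm-exact}
Let Assumption \ref{ass-scale} hold with $Z_0$ not random, and take a sequence of schedules with $t_{T_s}=T$. Let $\chi$ be a homomorphism from $\integ^{n_1}$ to an abelian group with $\chi(\lat)\ne\{0\}$, and let $r$ be least with $\chi(\lat_r)\ne\{0\}$. There are $\sY$-measurable estimators that equal $\chi(X(T))$ with probability tending to one if and only if $\Theta_r\to0$.
\end{theorem}

For example, $\chi$ may give the whole hidden state, one count, or its parity. For equal spacing the condition says that $r\ge2$ and $\Delta=o(N^{-r/(r-1)})$.

\subsection{Long Observation Records}\label{sec-long}

Now let $\bar z\equiv z^*$ be an equilibrium, and let $\sS$ be the range of $\nu$. Suppose that the restriction of $\nu A$ to $\sS$ has only eigenvalues with negative real part. Then $\tilde\xi$ has a stationary law $\sN(0,\Sigma_{\rm st})$ on $\sS$, and $\Sigma_{\rm st}$ is positive definite on $\sS$.

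Fix a memory $s\ge1$. For a schedule ending at $T=t_{T_s}\ge s$, let $t_a$ be the last $t_l$ with $t_l\le T-s$. Run Algorithm \ref{alg} from $t_a$ with mean $0$ and covariance $\Sigma_{\rm st}$, and call the output $(\hat\xi^{(s)},\Sigma^{(s)})$. It uses only $\sY_a=\sigma(S_l:l>a)$.

\begin{theorem}\label{thm-long}
Let Assumption \ref{ass-scale}(i) hold, and let $z^*\in\mathcal O$ be stable in the above sense. Let $T_N\in(0,\infty]$ tend to infinity. Suppose that the distance from $\xi(0)$ to $\sS$ tends to zero in probability, and that $\sup_N\sup_{t<T_N}\E|\xi(t)|^4<\infty$. For each $\Delta_*<\infty$ there are $C,\gamma>0$ such that, for all $s\ge1$,
\[
\limsup_{N\to\infty}\ \sup\ \E\Bigl[\dbl\bigl(\Law(\xi(T)\mid\sG),\sN(\hat\xi^{(s)},\Sigma^{(s)})\bigr)+\bigl|\Cov(\xi(T)\mid\sG)-\Sigma^{(s)}\bigr|\Bigr]\le Cs^{-\gamma}.
\]
The supremum is over schedules with gaps at most $\Delta_*$ that end at some $T\in[s,T_N)$, and over $\sigma$-algebras with $\sY_a\subset\sG\subset\sY_a\vee\sigma(Z(t):t\le t_a)$.
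\end{theorem}

One admissible $\sG$ is the entire snapshot record. Another is that record together with $Z_0$. So the theorem also shows that the exact filter forgets the initial state, at a rate that does not depend on the sampling frequency. When $\sS=\real^n$, the hypotheses on $\xi$ hold with $T_N=\infty$ for a complex balanced mass action network in its product Poisson stationary law \cite{ACK10}.

\section{Examples}\label{sec-examples}

The examples have mass action kinetics, and $\bar z$ is a positive equilibrium in the first three. We write $v(t)$ for the $X$-entry of $\Sigma_\kappa(t)$ divided by $x^*$.

\subsection{Example 1: Gene expression}

Consider
\[
\varnothing\xrightarrow{c_1}X,\qquad X\xrightarrow{c_2}\varnothing,\qquad X\xrightarrow{c_3}X+Y,\qquad Y\xrightarrow{c_4}\varnothing .
\]
Reactions 3 and 4 both have limiting rate $c_3x^*$. By symmetry, the only nonzero block of $\sJ$ is
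\[
\frac{c_3x^*}2\begin{pmatrix}\vartheta+1&\vartheta-1\\ \vartheta-1&\vartheta+1\end{pmatrix},\qquad
\vartheta=\frac\mu2\sum_{s\in\integ}\frac{(p(s-1)-2p(s)+p(s+1))^2}{p(s)} .
\]
Here $\mu=\kappa c_3x^*$, and $p$ is the law of the difference of two independent Poisson variables with mean $\mu$. Up to normalization, $\vartheta$ is the Fisher information studied in \cite{DH11}. By Appendix A it is positive for finite $\mu$, and it decreases from $1$ at $\mu=0$ to $0$ at $\mu=\infty$. Equation \eqref{eq-riccati} becomes
\[
\dot v=2c_2(1-v)-\tfrac12(1+\vartheta)c_3v^2,\qquad v(\infty)=\frac2{1+\sqrt{1+(1+\vartheta)c_3/c_2}} .
\]

\subsection{Example 2: A hidden catalyst}

Replace the last reaction by $X+Y\to X$. Then $\sJ$ is unchanged, and
\[
\dot v=2c_2(1-v)-2\vartheta c_3v^2,\qquad v(\infty)=\frac2{1+\sqrt{1+4\vartheta c_3/c_2}} .
\]
In the LNA the fluctuations of $X$ and $Y$ are independent. The LNA filter therefore returns the prior for $X$ at every sampling frequency. The true limiting variance is strictly smaller for every finite $\kappa$. For fixed $\mu$, the ratio of the two steady state variances is unbounded as $c_3/c_2\to\infty$.

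\subsection{Example 3: Dimerization}

Consider $\varnothing\rightleftharpoons Y$ and $2Y\rightleftharpoons X$, with rate constant $c$ for $X\to2Y$. The observed jumps are $\pm1$ and $\pm2$, so $\sJ(0,\lambda)=\Lambda$. At $\kappa=0$ we get $\dot v=-cv^2$. A Poisson initial law for $X$ gives $v(T)=1/(1+cT)$, while a known $X_0$ gives $v\equiv0$. The linearized network relaxes exponentially, yet the filter forgets only polynomially. So the bound in Theorem \ref{thm-long} cannot be made exponential.

\subsection{Example 4: An enzyme cycle}

Consider $Y_1\to Y_2\to\dots\to Y_q\to Y_1+X$ with $q\ge2$, with all $Y_i$ observed and $Z_0$ known. The integer kernel of $\nu''$ is generated by $(1,\dots,1)$, so the first ambiguity has order $q$. By Theorem \ref{thm-exact}, equally spaced snapshots determine $X(T)$ with probability tending to one if and only if $\Delta=o(N^{-q/(q-1)})$. Thus every threshold in the theorem occurs.

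\section{Conclusion}\label{sec-conclusion}

For classically scaled networks with positive rates, filtering from exact snapshots has a finite dimensional solution in the large volume limit, whatever the schedule. The data enter through the conditional means of constrained Poisson counts, and the covariances of those means determine how useful the snapshots are.

We have not proved a rate of convergence in $N$, and we report no numerical experiments. The results concern typical observations and abundant species. For rare observations or low copy numbers, Monte Carlo methods such as that of \cite{RY23} are still needed.

\section*{Appendix A: Advantage over the linear noise filter}

\begin{proposition}\label{prop-J}
The function $\sJ$ is continuous on $[0,\infty]\times(0,\infty)^m$ and nonincreasing in $\kappa$. For $\kappa<\infty$, we have $\sJ(\kappa,\lambda)=\sJ(\infty,\lambda)$ if and only if the distinct nonzero columns of $\nu''$ are linearly independent.
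\end{proposition}

\begin{proof}
Write $S=\nu''K$ and $q_k=P\{K=k\}$. The conditional variance formula gives
\[
\Lambda-\sJ(\kappa,\lambda)=\frac1{2\kappa}\sum_{\nu''k=\nu''k'}\frac{q_kq_{k'}}{P\{S=\nu''k\}}(k-k')(k-k')^\top .
\]
The terms with $\max(|k|_1,|k'|_1)>b$ contribute at most $4\kappa^{-1}\E[|K|_1^2;|K|_1>b]$ in norm. Large $b$ gives continuity for $0<\kappa<\infty$. For $b=1$ the bound is $O(\kappa)$ as $\kappa\to0$, and the remaining terms tend to $\Lambda-\sJ(0,\lambda)$. For $\kappa\to\infty$, apply Step 2 of Lemma \ref{lem-clt} below to one gap of unit length, with $N=\kappa$ and a convergent sequence of constant intensities. It shows that $\E[K\mid S]$ differs by $o(\sqrt\kappa)$ in $L^2$ from the linear regression of $K$ on $S$. That regression has covariance $\kappa\sJ(\infty,\lambda)$.

For monotonicity, let $K(\cdot)$ be a Poisson process with intensity $\lambda$, let $S(\cdot)=\nu''K(\cdot)$, and fix $0<\kappa<\kappa'$ and $u\in\real^m$. Put $h_\kappa=\E[u\cdot K(\kappa)\mid S(\kappa)]$. The variable $g=\E[h_{\kappa'}\mid K(\kappa)]$ is a function of $S(\kappa)$. Since $\E[K(\kappa)\mid K(\kappa')]=(\kappa/\kappa')K(\kappa')$,
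\[
\Var h_{\kappa'}=\frac{\kappa'}\kappa\Cov(h_{\kappa'},u\cdot K(\kappa))=\frac{\kappa'}\kappa\Cov(g,h_\kappa).
\]
Conditioning on $K(\kappa)$ multiplies the variance of the degree $d$ Charlier component of $h_{\kappa'}$ by $(\kappa/\kappa')^d$ and preserves orthogonality. Hence $\Var g\le(\kappa/\kappa')\Var h_{\kappa'}$, a form of the inequality of \cite{DKS01}. The Cauchy--Schwarz inequality now gives $\Var h_{\kappa'}/\kappa'\le\Var h_\kappa/\kappa$.

If the distinct nonzero columns are independent, then $S$ determines the total count of each class of equal nonzero columns linearly. So $\E[K\mid S]$ is affine and $\sJ$ is constant in $\kappa$. Conversely, suppose $\sJ(\kappa,\lambda)=\sJ(\infty,\lambda)$. By monotonicity we may take $\kappa>0$. Then $\E[K\mid S]$ equals the linear regression. For $\delta\in\ker\nu''$, the variable $\delta^\top\Lambda^{-1}K$ is uncorrelated with $S$, so its conditional mean is constant. Thus, for all $\theta$,
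\[
0=\E\bigl[\delta^\top\Lambda^{-1}(K-\kappa\lambda)e^{\ii\theta\cdot S}\bigr]=\kappa\,\E[e^{\ii\theta\cdot S}]\sum_j\delta_j(e^{\ii\theta\cdot\nu_j''}-1).
\]
The characteristic function has no zeros. So $\delta$ sums to zero over each class of equal nonzero columns, which is the asserted independence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-riccati}]
In Algorithm \ref{alg}, $\Sigma$ is bounded by the prior covariance and $G_l$ is bounded. Up to errors $O(\Delta^2)$,
\[
C_{11}=\Sigma+\Delta(\nu A\Sigma+\Sigma A^\top\nu^\top+\nu\Lambda\nu^\top),\quad C_{12}=\Delta(\nu\Lambda+\Sigma A^\top),\quad C_{22}=D_l .
\]
By Proposition \ref{prop-J}, $J_l/\Delta-\sJ(\kappa,\lambda(t_l))\to0$ uniformly in $l$. So the recursion is an Euler scheme for \eqref{eq-riccati} with local error $o(\Delta)$. Gronwall's inequality and Theorem \ref{thm-main} give the limit. For $\kappa<\kappa'$, the difference $H=\Sigma_{\kappa'}-\Sigma_\kappa$ starts at zero and satisfies $\dot H=BH+HB^\top+B'$, with $B$ continuous and $B'\ge0$ by Proposition \ref{prop-J}. Hence $H\ge0$.
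\end{proof}

\section*{Appendix B: Rigorous Treatment of the Endpoint Kalman Filter}

Constants $c,C>0$ do not depend on $N$ or on the schedule. To prove a uniform limit, it suffices to take an arbitrary sequence of schedules and find a subsequence along which the limit holds. We do this without further comment. We also use a standard fact about random probability measures. They converge weakly in probability to a fixed law if their characteristic functions converge in probability at each point, or if their integrals of each bounded Lipschitz function do.

The proofs use only that $S_l=\nu''K_l$ for some integer matrix $\nu''$. In particular, they apply with $\nu''$ replaced by zero, which is the case of no data.

\subsection*{B.1: The Girsanov weight}

Extend $a$ by zero outside $\integ_+^n$. Then $P=LP_0$ on $[0,T]$, where $L$ is the likelihood ratio for counting processes \cite{Bre81}. Let $\tilde P$ be the law of the Gaussian model, and let $\tilde P_0$ be its law when $A$ is replaced by zero. Since the drift is linear, $\tilde P=\tilde L\tilde P_0$ with $\tilde L>0$. Neither weight depends on the schedule.

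\begin{lemma}\label{lem-L}
For each $\varepsilon>0$ there are times $s_1,\dots,s_q$ and a bounded Lipschitz function $\ell$ such that
\[
\limsup_N\E_0\bigl|L-\ell(\xi(0),M(s_1),\dots,M(s_q))\bigr|\le\varepsilon,
\]
and the same bound holds for $\tilde L$ under $\tilde P_0$ with the same $\ell$. Moreover, $P$ and $P_0$ are mutually contiguous: a sequence of events has probability tending to zero under one if and only if it does under the other.
\end{lemma}

\begin{proof}
Put $u_j=a_j(Z(t-))/(N\lambda_j(t))-1$ and $\theta=\Lambda^{-1}A\,\xi(t-)$. Under $P_0$, $\sup_t|\xi(t)|$ is tight by Doob's inequality. While $\xi$ stays in a fixed ball, $u_j=N^{-1/2}\theta_j+O(N^{-1})$. Stopping at the exit from the ball and using the It\^o isometry, we obtain
\begin{align}
\log L&=\sum_j\int_0^T\sqrt N\log(1+u_j)\,dM_j+\sum_j\int_0^TN\lambda_j\bigl(\log(1+u_j)-u_j\bigr)dt\label{eq-logL}\\
&=\int_0^T\theta\cdot dM-\frac12\int_0^T\theta^\top\Lambda\theta\,dt+o_{P_0}(1).\nonumber
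\end{align}
The last expression, with tildes and without the remainder, is $\log\tilde L$.

In both reference models, $\E_0[|\theta(t)-\theta(s)|^2\mid\xi(0)]\le C(1+|\xi(0)|^2)|t-s|$. Freeze $\theta$ at the left endpoints of a grid $(s_i)$. As the mesh tends to zero, the resulting error tends to zero in probability, uniformly in $N$. The frozen expression is a polynomial $\wp$ in $V=(\xi(0),M(s_1),\dots,M(s_q))$, and it is the same polynomial in both models. Since $V$ converges in law to $\tilde V$, it follows that $L$ converges in law to $\tilde L$.

Both weights have mean one, so $L$ is uniformly integrable under $P_0$. Together with $\tilde L>0$, this gives mutual contiguity. Finally, choose $b$ so that $\E_0(L-b)_+$ and $\tE_0(\tilde L-b)_+$ are at most $\varepsilon/2$. For a fine enough grid, take $\ell$ to be $\min(e^{\wp},b)$ times a compactly supported Lipschitz cutoff that equals one on a large enough ball.
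\end{proof}

\subsection*{B.2: Poisson processes conditioned on the snapshots}

Let $H$ be $L^2([0,T];\real^m)$ with inner product $\langle f,g\rangle=\int f^\top\Lambda g\,dt$, and write $M(f)=\int f\cdot dM$. Then $\E_0M(f)^2=\|f\|^2$. If $t_{T_s}<T$, we treat $(t_{T_s},T]$ as one more gap, with nothing observed and $\eta=J=0$. Put
\[
\bar f_l=D_l^{-1}\int_{t_{l-1}}^{t_l}\Lambda f\,dt,\qquad\hat M(f)=\sum_l\bar f_l\cdot\eta_l,\qquad\oG f=D_l^{-1}J_l\bar f_l\ \text{ on gap }l .
\]
Under $P_0$ and given the $K_l$, the jump times of $R_j$ in a gap are independent with density proportional to $\lambda_j$. Hence
\[
\hat M(f)=\E_0[M(f)\mid\sY],\qquad\E_0[\hat M(f)\hat M(g)]=\langle f,\oG g\rangle,\qquad0\le\oG\le I .
\]
We use the symbols $M(f)$ and $\hat M(f)$ in the Gaussian model too, with $\tilde M$ and $\tilde\eta$ in place of $M$ and $\eta$. By \eqref{eq-obs}, their joint covariances under $\tilde P_0$ are the same as under $P_0$. So under $\tilde P_0$, the variable $M(f)-\hat M(f)$ is independent of $\tilde\sY$ and has variance $\langle f,(I-\oG)f\rangle$.

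\begin{lemma}\label{lem-clt}
For each $f\in H$, uniformly over schedules,
\begin{gather}
\E_0\Bigl|\E_0\bigl[e^{\ii(M(f)-\hat M(f))}\mid\sY\bigr]-e^{-\langle f,(I-\oG)f\rangle/2}\Bigr|\to0,\label{eq-cclt}\\
\E_0e^{\ii\hat M(f)}-e^{-\langle f,\oG f\rangle/2}\to0 .\label{eq-clt}
\end{gather}
\end{lemma}

\begin{proof}
Both expressions are continuous in $f$, uniformly in $N$ and the schedule, so we may assume that $f$ is bounded. Since $\E_0e^{\ii M(f)}\to e^{-\|f\|^2/2}$, \eqref{eq-clt} follows from \eqref{eq-cclt}.

Let $f_l$ be $f$ restricted to gap $l$, and let $U_l=M(f_l)-\E_0[M(f_l)\mid S_l]$. The gaps are independent. So \eqref{eq-cclt} compares $\prod_l\E_0[e^{\ii U_l}\mid S_l]$ with $\prod_le^{-\E_0U_l^2/2}$, and all factors have modulus at most one. Fix $\delta\in(0,1)$.

\emph{Step 1: gaps with $\Delta_l\le\delta$.} Put $\delta'=\delta+1/N$. Poisson moments give $\E_0U_l^2\le C\Delta_l$ and $\E_0U_l^4\le C\Delta_l\delta'$. Hence $\E_0|U_l|^3\le C\Delta_l\sqrt{\delta'}$. With $v_l=\E_0[U_l^2\mid S_l]$, Taylor's formula gives
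\[
\bigl|\E_0[e^{\ii U_l}\mid S_l]-e^{-v_l/2}\bigr|\le\E_0[|U_l|^3\mid S_l]+v_l^2 .
\]
The $v_l$ are independent, and $\sum\E_0v_l^2\le C\delta'$, so $\Var_0\sum v_l\le C\delta'$. Therefore the two products over short gaps differ by at most $C\sqrt{\delta'}$ in $L^1$.

\emph{Step 2: a gap with $\Delta_l>\delta$.} We use the classical Fourier method for conditional limits; see \cite{Hol81}. We may assume that the endpoints of the gap converge. Choose a basis of $\nu''\integ^m$. In these coordinates $S_l\in\integ^d$, and the columns $\nu_j''$ generate $\integ^d$. If $d=0$, the ordinary central limit theorem suffices. Otherwise $\E_0[e^{\ii M(f_l)};S_l=s]$ equals
\[
\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{-\ii\theta\cdot s}\exp\Bigl(N\sum_j\int_{t_{l-1}}^{t_l}\lambda_j\bigl(e^{\ii(\theta\cdot\nu_j''+f_j/\sqrt N)}-1-\ii f_j/\sqrt N\bigr)dt\Bigr)d\theta .
\]
Because the columns generate $\integ^d$, we have $\sum_j(1-\cos\theta\cdot\nu_j'')\ge c|\theta|^2$ on the cube. Also $1-\cos(a+b)\ge\frac12(1-\cos a)-\frac12b^2$. So the integrand has modulus at most $Ce^{-c\delta N|\theta|^2}$.

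Substitute $\theta=w/\sqrt N$ and put $x(s)=(s-\E_0S_l)/\sqrt N$. Dominated convergence gives, uniformly in $s$,
\[
N^{d/2}\,\E_0[e^{\ii M(f_l)};S_l=s]=\phi(x(s))\,e^{\ii\beta\cdot x(s)-\tau^2/2}+o(1).
\]
Here $\phi$ is the nondegenerate limiting Gaussian density of $x(S_l)$. The quantities $\beta$ and $\tau^2$ are the regression coefficient and residual variance in the Gaussian limit of $(M(f_l),x(S_l))$.

Apply this to all real multiples of $f$, and divide by the case $f=0$. Since $x(S_l)$ is tight, the conditional law of $M(f_l)-\beta\cdot x(S_l)$ converges in probability to $\sN(0,\tau^2)$. This variable has bounded fourth moments, so its conditional mean tends to zero in $L^2$ and $\E_0U_l^2\to\tau^2$. Thus $\E_0[e^{\ii U_l}\mid S_l]-e^{-\E_0U_l^2/2}\to0$ in $L^1$.

There are at most $T/\delta$ long gaps. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection*{B.3: The Gaussian model}

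The matrices $J_l$ may be nearly singular, and their number is unbounded. The next lemma shows that the coefficients of the filter nevertheless stay in a compact set.

\begin{lemma}\label{lem-gauss}
There is a compact set $\mathcal C\subset H$ such that, for every $N$, schedule, time $t$ and unit vector $u$,
\[
u\cdot\hat\xi(t)=b\cdot\bar\xi_0+\hat M(f)\qquad\text{with }|b|\le C,\ f\in\mathcal C .
\]
If $Z_0$ is not random, then $c\Sigma^0\le\Sigma(t)\le C\Sigma^0$, where $\Sigma^0=\E_0\Cov_0(\xi(t)\mid\sY)$.
\end{lemma}

\begin{proof}
We work under $\tilde P$. Write $\tilde\xi(0)=\bar\xi_0+\Sigma_0^{1/2}\zeta$ with $\zeta$ standard Gaussian. For $h=(h^0,h^1)\in\real^n\oplus H$, put $M(h)=h^0\cdot\zeta+M(h^1)$, and extend $\hat M$ and $\oG$ by zero on $\real^n$. Define
\[
\oK h=\Bigl(0,\ \Lambda^{-1}A\Bigl(\Sigma_0^{1/2}h^0+\nu\int_0^{\cdot}\Lambda h^1\,ds\Bigr)\Bigr).
\]
This operator is compact, and $I-\oK$ is injective by Gronwall's inequality. So $I-\oK$ is invertible. Define the compact operator $\oQ$ by $I+\oQ=(I-\oK^*)(I-\oK)$. Then $cI\le I+\oQ\le CI$.

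By \eqref{eq-lna} and Fubini's theorem, $M((I-\oK^*)h)$ equals $h^0\cdot\zeta+\int h^1\cdot\Lambda^{1/2}dW$ plus a constant. Therefore
\[
\Cov(M(g),M(h))=\langle g,(I+\oQ)^{-1}h\rangle .
\]
By \eqref{eq-obs}, $\hat M(h)$ is $M(\oG h)$ plus an independent centered noise with covariance operator $\oG-\oG^2$.

We have $u\cdot\tilde\xi(t)=u\cdot\bar\xi_0+M(g)$ for $g=(\Sigma_0^{1/2}u,1_{[0,t]}\nu^\top u)$. Let $\oS=(I-\oG)^{1/2}$. The operator
\[
I+\oS\oQ\oS=\oG+\oS(I+\oQ)\oS
\]
lies between $cI$ and $CI$, whatever the schedule. Set
\[
f=g-\oQ\oS(I+\oS\oQ\oS)^{-1}\oS g .
\]
Then $\oS f=(I+\oS\oQ\oS)^{-1}\oS g$, and so $g-\oG f=(I+\oQ)(I-\oG)f$. For $e=M(g)-\hat M(f)$ and every $h$, this gives
\[
\Cov(e,\hat M(h))=\langle(I-\oG)f,\oG h\rangle-\langle f,(\oG-\oG^2)h\rangle=0 .
\]
Thus $e$ is independent of $\tilde\sY$, and $\tE[M(g)\mid\tilde\sY]=\hat M(f)+\tE e$. The mean $\tE e=\tE M(g-\oG f)$ is linear in $\bar\xi_0$ with bounded coefficients. The vectors $g$ range over a compact set and $\oQ$ is a fixed compact operator, so the vectors $f$ lie in a fixed compact set. Finally,
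\[
u^\top\Sigma(t)u=\Cov(e,M(g))=\langle(I-\oG)f,g\rangle=\langle\oS g,(I+\oS\oQ\oS)^{-1}\oS g\rangle .
\]
This is comparable to $\|\oS g\|^2$, which equals $u^\top\Sigma^0u$ when $Z_0$ is not random.
\end{proof}

\subsection*{B.4: Transfer to the reaction network}

\begin{proposition}\label{prop-transfer}
Let $e$ be a random vector of fixed dimension, each component of which has the form $b+\beta\cdot\xi(0)+M(g)+\hat M(f)$. Suppose that the deterministic coefficients $(b,\beta,g,f)$ stay in a fixed compact set. Let $\tilde e$ be the same expression in the Gaussian model. For each bounded Lipschitz $\psi$, uniformly over schedules and coefficients,
\[
\E\bigl|\E[\psi(e)\mid\sY]\bigr|-\tE\bigl|\tE[\psi(\tilde e)\mid\tilde\sY]\bigr|\to0 .
\]
\end{proposition}

\begin{proof}
By Bayes' formula the first term is $\E_0|\E_0[L\psi(e)\mid\sY]|$, and the second has the same form. Replace both weights by the function $\ell$ of Lemma \ref{lem-L}, at a total cost of at most $2\varepsilon\|\psi\|_\infty+o(1)$. Along a subsequence the coefficients converge. Since $\ell$ is bounded, $\xi(0)$ is tight, and $M,\hat M$ are contractions from $H$ to $L^2$ under both reference measures, we may replace the coefficients by their limits.

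Let $h_1,\dots,h_q$ list all the limiting $g$ and $f$, together with the indicator functions that give the arguments of $\ell$. Put
\[
V=(\xi(0),M(h_1),\dots,M(h_q)),\qquad\hat V=(0,\hat M(h_1),\dots,\hat M(h_q)).
\]
Then $\ell\,\psi(e)=\Phi(\hat V,V-\hat V)$ for a fixed bounded Lipschitz $\Phi$. We may assume that the numbers $\langle h_i,\oG h_k\rangle$ converge.

Under $P_0$, $\xi(0)$ is independent of $R$. So by Lemma \ref{lem-clt}, $\hat V$ converges in law to a Gaussian $\mu_1$, and the conditional law of $V-\hat V$ given $\sY$ converges in probability to a fixed Gaussian $\mu_2$. Hence
\[
\E_0\bigl|\E_0[\Phi(\hat V,V-\hat V)\mid\sY]\bigr|\to\int\Bigl|\int\Phi(v,w)\,\mu_2(dw)\Bigr|\,\mu_1(dv).
\]
Under $\tilde P_0$ the covariances are the same and $V-\hat V$ is independent of $\tilde\sY$, so the limit is the same. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
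By Lemma \ref{lem-gauss}, Proposition \ref{prop-transfer} applies to $e=\xi(t)-\hat\xi(t)$. In the Gaussian model, $\tilde e$ is independent of $\tilde\sY$ and has law $\sN(0,\Sigma(t))$. Along a subsequence, $\Sigma(t)$ tends to some $\Sigma^*$. Apply the proposition to $\psi-\int\psi\,d\sN(0,\Sigma^*)$. It shows that $\E[\psi(e)\mid\sY]\to\int\psi\,d\sN(0,\Sigma^*)$ in $L^1$. Since $\dbl$ is translation invariant, the first claim follows.

For the second claim, note that a covariance matrix is half the mean of $(x-x')(x-x')^\top$ over two independent samples. Cut this function off smoothly at $|x-x'|\approx\rho\ge1$. If $\bar d$ is the expected distance in the first claim, the fourth moment bound gives
\begin{equation}\label{eq-cov}
\E|\Cov(\xi(t)\mid\sY)-\Sigma(t)|\le C\inf_{\rho\ge1}(\rho^2\bar d+\rho^{-2})\le C\bar d^{\,1/2}.\qedhere
\end{equation}
\end{proof}

\subsection*{B.5: The lattice scale}

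We use a Bernoulli decomposition in the spirit of \cite{McD79}. Fix an ambiguity $(k,k')$ of order $r$, and let $w=\nu'(k-k')$. Cut gap $l$ into $\lceil N\Delta_l\rceil$ equal \emph{cells}. The length of each cell lies between $\min(1,N\Delta_l)/(2N)$ and $1/N$. So under $P_0$, the count vector of a cell $i$ takes each of the values $k$ and $k'$ with probability at least $q_i/2$, where
\[
q_i=c\min(1,N\Delta_l)^r,\qquad\sum_iq_i\ge c\,\Theta_r .
\]
We can therefore generate the counts in any chosen family of cells as follows. Mark cell $i$ with probability $q_i$. In a marked cell, choose $k$ or $k'$ by a fair coin. In an unmarked cell, use the remaining part of the law.

The snapshots do not depend on the coins. Condition on the marks, the unmarked counts, and the increments of $R$ outside the family. Then
\begin{equation}\label{eq-coins}
X(T)=\text{constant}+w\cdot\mathrm{Bin}(n_*,\tfrac12),
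\end{equation}
where $n_*$ is the number of marked cells. The largest atom of this binomial law, and its $\ell^1$ distance from its unit shift, are at most $C(n_*+1)^{-1/2}$. Moreover, with the sum taken over the family,
\begin{equation}\label{eq-marks}
\bigl(\E_0(n_*+1)^{-1/2}\bigr)^2\le\int_0^1\E_0\,x^{n_*}\,dx\le\int_0^1e^{-(1-x)\sum q_i}\,dx\le\Bigl(\sum q_i\Bigr)^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
By contiguity it suffices to work under $P_0$. Suppose $\Theta_r\to0$. Estimate $K_l$ by a vector $\hat k_l\in\integ_+^m$ of least $\ell^1$ norm with $\nu''\hat k_l=S_l$. If $|K_l|_1<r$, then $\nu'(K_l-\hat k_l)\in\lat_{r-1}$, on which $\chi$ vanishes. So $\chi(X_0+\nu'\sum_l\hat k_l)$ is wrong with probability at most $\sum_lP_0\{|K_l|_1\ge r\}\le C\Theta_r$.

Conversely, choose an ambiguity of order $r$ with $\chi(w)\ne0$, and use all the cells. Flipping one coin changes $\chi(X(T))$ and leaves the data unchanged. So every estimator is wrong with probability at least $\frac12(1-e^{-c\Theta_r})$.
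\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-tv}]
Let $d$ be the rank of $\lat$. The case $d=0$ is trivial. Choose generators $w_1,\dots,w_p$ of $\lat$ that come from ambiguities of order $r$.

\emph{Step 1: nondegeneracy.} By \eqref{eq-coins}, $\E_0\Var_0(u\cdot X(T)\mid\sY)\ge cN(u\cdot w_i)^2$ for each $i$. The left side vanishes when $u\perp\lat$. By Lemma \ref{lem-gauss}, the range of $\Sigma_X$ is the span of $\lat$, and its nonzero eigenvalues lie in $[c,C]$. We may assume that $\Sigma_X$ converges.

\emph{Step 2: small shifts.} We claim that
\begin{equation}\label{eq-shift}
\lim_{\rho\to0}\limsup_N\ \max_{x\in\lat,\,|x|\le\rho\sqrt N}\E\|\pi-\pi(\cdot-x)\|_1=0 .
\end{equation}
By the triangle inequality it suffices to take $x=aw_i$ with $a\in\integ$ and $|a|\le\rho\sqrt N$. The expectation is the supremum of
\[
\E_0\bigl[L\,\bigl(F(X(T))-F(X(T)+aw_i)\bigr)\bigr]
\]
over functions $|F|\le1$ that may also depend on the snapshots. Replace $L$ by $\ell$ from Lemma \ref{lem-L}.

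For $0<h<T$, some block of consecutive cells has total length at most $h+1/N$ and $\sum q_i\ge chN$. Delete the increments of $M$ over this block from the arguments of $\ell$. This costs at most $C_\varepsilon\sqrt{h+1/N}$, and it makes $\ell$ independent of the coins in the block. By \eqref{eq-coins} and \eqref{eq-marks}, the upper limit in $N$ is at most
\[
2\varepsilon+C_\varepsilon\sqrt h+C_\varepsilon\,\rho/\sqrt h .
\]
Let $\rho$, $h$ and $\varepsilon$ tend to zero in that order. This proves \eqref{eq-shift}.

\emph{Step 3: total variation.} Fix a basis of $\lat$. Tile $\mathcal X$ by translates of a lattice cube $B$ of side $\lceil\rho\sqrt N\rceil$, starting from a point of $\mathcal X$ nearest to $\hat x$. Let $\pi^\rho$ be the result of averaging $\pi$ over each tile. Then
\[
\|\pi-\pi^\rho\|_1\le|B|^{-1}\sum_{x\in B-B}\|\pi-\pi(\cdot-x)\|_1,\qquad|B-B|\le2^d|B| .
\]
So $\limsup_N\E\|\pi-\pi^\rho\|_1\to0$ as $\rho\to0$. By Step 1 and the smoothness of the Gaussian density, the same holds for $\hat\pi$.

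Under both $\pi$ and $\hat\pi$, the projection of $(x-\hat x)/\sqrt N$ onto the span of $\lat$ converges weakly, in probability, to the same nondegenerate Gaussian. For $\pi$ this is Theorem \ref{thm-main}, and for $\hat\pi$ it is convergence of Riemann sums. Hence the masses of the tiles agree in the limit, and $\E\|\pi^\rho-\hat\pi^\rho\|_1\to0$ for each $\rho$. This proves the first assertion.

\emph{Step 4: a tail bound.} Now let Assumption \ref{ass-mom} hold and let $d=n_1$. Let $\tau$ be the exit time of $Z/N$ from a small tube around $\bar z$. Under $P$ and before $\tau$, the process $\xi$ has drift $O(1+|\xi|)$ and bounded variance rate. So $\E|\xi(\tau\wedge T)|^2\le C$, and $P\{\tau\le T\}\le C/N$.

Before $\tau$ we have $|u_j|\le C(1+|\xi|)/\sqrt N$, and $1+u_j$ is bounded above and away from zero. By \eqref{eq-logL}, under $P$ the stopped log likelihood ratio has drift and variance rate $O(1+|\xi|^2)$. It is therefore bounded in $L^2(P)$, and
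\[
P\{\log L>y\}\le Cy^{-2}+C/N,\qquad y>0 .
\]

Split the cells into $d$ families with $\sum q_i\ge cN$ in each, and assign $d$ linearly independent generators to them. By \eqref{eq-coins} and \eqref{eq-marks},
\[
\E_0\max_xP_0\{X(T)=x\mid\sY\}\le CN^{-d/2}.
\]
Let $\Upsilon=\log(N^{d/2}\pi(X(T)))$. The set $\{x:N^{d/2}\pi(x)>e^y\}$ is determined by the data and has at most $N^{d/2}e^{-y}$ points. It thus contains $X(T)$ with $P_0$-probability at most $Ce^{-y}$. Splitting according to whether $\log L>y/2$, we get
\[
P\{\Upsilon>y\}\le Cy^{-2}+C/N+Ce^{-y/2}.
\]
Since $\Upsilon\le\frac d2\log N$, the positive part of $\Upsilon$ is uniformly integrable.

\emph{Step 5: entropy.} By Step 3, $\hat\pi(X(T))/\pi(X(T))\to1$ in probability. Let $|\lat|$ be the volume of a fundamental cell of $\lat$. The normalizing sum of $\hat\pi$ is $(1+o(1))\det(2\pi N\Sigma_X)^{1/2}/|\lat|$, uniformly in its center. By Theorem \ref{thm-main}, the quadratic form $N^{-1}(X(T)-\hat x)^\top\Sigma_X^{-1}(X(T)-\hat x)$ has a chi-squared limit with $d$ degrees of freedom. Step 4 and Fatou's lemma now give the lower bound in
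\[
-\E\log\pi(X(T))=\tfrac12\log\det(2\pi eN\Sigma_X)-\log|\lat|+o(1).
\]
For the upper bound, apply Gibbs' inequality with $\hat\pi$ recentered at $\E[X(T)\mid\sY]$, and use the covariance limit in Theorem \ref{thm-main}.

With no data, the same formula gives the entropy of $X(T)$, with $\Sigma_X^{\rm prior}$ and $\nu'\integ^m$ in place of $\Sigma_X$ and $\lat$. In that case one can take $r=1$. Subtracting the two entropies completes the proof.
\end{proof}

\subsection*{B.6: Uniformity in time}

\begin{lemma}\label{lem-forget}
In the setting of Section \ref{sec-long}, start the Gaussian model from $\sN(0,\Sigma_{\rm st})$. Take a schedule that ends at $T\ge1$ and has gaps at most $\Delta_*$. Let
\[
\varrho(t)=\tE[\tilde\xi(t)\mid\tilde\sY,\tilde\xi(0)]-\tE[\tilde\xi(t)\mid\tilde\sY].
\]
Then $\tE|\varrho(T)|^2\le CT^{-4\gamma}$, where $C,\gamma>0$ depend only on $\nu$, $A$, $\Lambda$ and $\Delta_*$.
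\end{lemma}

\begin{proof}
Put $\tau_0=T$. While $\tau_k\ge1$, let $\tau_{k+1}$ be the last $t_l$ with $t_l\le\tau_k-1$. The spacings lie in $[1,1+\Delta_*]$, so the final index $q$ satisfies $q+1\ge T/(1+\Delta_*)$. Let $E_k=\sum_{i\le k}\tE|\varrho(\tau_i)|^2$.

The covariances of $\tilde\xi$ decay exponentially. So the covariance matrix of $(\tilde\xi(\tau_i))_{i\le q}$ has operator norm at most $C$. The vector $\varrho(\tau_i)$ is the orthogonal projection of $\tilde\xi(\tau_i)$ onto the span of the $n$ components of $\varrho(0)$. For each variable $\zeta$ of unit variance in this span, $\sum_i|\Cov(\tilde\xi(\tau_i),\zeta)|^2\le C$. Hence $E_q\le nC$.

Fix $k\ge1$. Let $\Xi=(\tilde\xi(\tau_i))_{i<k}$, and let $\eta_+$ be the observations after $\tau_k$. By the Markov property, the conditional mean of $\Xi$ given $\eta_+$ and the whole past up to $\tau_k$ has the form $\Psi\tilde\xi(\tau_k)+B\eta_+$. The tower property gives
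\begin{equation}\label{eq-rho}
(\varrho(\tau_i))_{i<k}=\Psi\varrho(\tau_k).
\end{equation}

We bound $\Psi$ on $\sS$. Let $\tE^x$ denote expectation given $\tilde\xi(\tau_k)=x\in\sS$. Then $\Psi x=\tE^x\Xi-\tE^xB\eta_+$, and $|\tE^x\Xi|\le C|x|$ by stability. For a unit vector $u$, the variable $u\cdot B\eta_+$ is Gaussian under $\tE^x$. Its mean is linear in $x$. Its variance $\sigma^2$ does not depend on $x$, and $\sigma^2\le\Var(u\cdot\Xi)\le C$.

Changing the starting point from $0$ to $x$ adds the constant $Ax$ to the drift of $\tilde M-\tilde M(\tau_k)$, viewed as a function of its own path. The two path laws therefore have relative entropy $\frac12(T-\tau_k)|\Lambda^{-1/2}Ax|^2$. The observations $\eta_+$ are produced from this path in the same way in both cases. By the data processing inequality,
\[
(\tE^xu\cdot B\eta_+)^2\le\sigma^2(T-\tau_k)|\Lambda^{-1/2}Ax|^2\le Ck|x|^2 .
\]
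Thus $|\Psi x|^2\le C_1k|x|^2$ on $\sS$, for some $C_1\ge1$. Since $\varrho(\tau_k)\in\sS$, equation \eqref{eq-rho} gives $E_{k-1}\le C_1k(E_k-E_{k-1})$. Consequently
\[
nC\ge E_q\ge E_0\prod_{k=1}^q\Bigl(1+\frac1{C_1k}\Bigr)\ge E_0\,(q+1)^{1/C_1}.
\]
The lemma follows with $4\gamma=1/C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-long}]
We bound the expected distance by $Cs^{-2\gamma}$. The covariance term then follows as in \eqref{eq-cov}. The approximating law is $\sY_a$-measurable and $\dbl$ is convex, so it suffices to treat the largest $\sG$.

By the Markov property, we may condition on $Z(t_a)$ and move $t_a$ to time zero. The horizon then lies in $[s,s+\Delta_*]$. The laws of $\xi(t_a)$ have uniformly bounded fourth moments. Their distance from $\sS$ tends to zero in probability, because reactions do not change that distance. By compactness, it is therefore enough to prove the bound $C(1+|x|)s^{-2\gamma}$ on the upper limit whenever the nonrandom initial fluctuations converge to some $x\in\sS$.

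For such a start, Theorem \ref{thm-main} applies on $[0,s+\Delta_*]$ with $\bar\xi_0=x$ and $\Sigma_0=0$. It approximates the conditional law by a Gaussian $\sN(\hat\xi^x,\Sigma^\bullet)$, where $\Sigma^\bullet$ does not depend on $x$. In the stationary Gaussian model,
\[
\varrho(T)=\hat\xi^{\tilde\xi(0)}-\hat\xi^{(s)},\qquad\Cov\varrho(T)=\Sigma^{(s)}-\Sigma^\bullet .
\]
By Lemma \ref{lem-forget}, replacing $\Sigma^\bullet$ by $\Sigma^{(s)}$ changes the Gaussian law by at most $Cs^{-2\gamma}$ in $\dbl$.

It remains to compare the means. Since $\Sigma_{\rm st}$ is positive definite on $\sS$, Gaussian regression and Lemma \ref{lem-forget} give
\[
\tE\bigl[|\varrho(T)|^2\mid\tilde\xi(0)=x\bigr]\le C(1+|x|^2)s^{-4\gamma}.
\]
Apply Lemma \ref{lem-gauss} to each of the two filters. For fixed $s$, it shows that $e=\hat\xi^x-\hat\xi^{(s)}$ has the form required in Proposition \ref{prop-transfer}. That proposition, for the start $x$ and with $\psi(e)=\min(|e|,2)$, yields
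\[
\limsup_N\E\min(|\hat\xi^x-\hat\xi^{(s)}|,2)\le C(1+|x|)s^{-2\gamma}.
\]
The constant here comes from Lemma \ref{lem-forget} and does not depend on $s$. The triangle inequality completes the proof.
\end{proof}

\end{document}
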